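# Separation Logic with Recursive Definitions and Copyful Values: Deciding Entailment for Functional Consequents

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive predicate of Separation Logic usually describes both the layout of a data structure and the abstract value that it represents. The decidable fragment of Iosif, Rogalewicz and Simacek, whose definitions are progressing, connected and established, covers the layout only. We extend it with value parameters that are computed bottom-up and never tested. For sequences, terms, multisets and sizes, with no limit on copying, we prove that entailment is decidable if the consequent gives each state at most one value. This proviso is decidable too. The two formulae may traverse the heap in different directions. More generally, one formula may use arbitrary polynomial updates, provided that the other is *stratified* (affine integer parameters, and further parameters that are linear over them) or *scalar* (a single parameter). For stratified definitions, entailment becomes undecidable if the consequent may have two values, or if the antecedent is not connected. The decision procedure derives a finite system of recurrences from one formula and checks it along the unfolding trees of the other.

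## 1 Introduction

Separation Logic (SL) [14] specifies linked data structures by recursive predicates. In a proof of functional correctness, such a predicate has two tasks. It fixes the layout of the cells, and it names the mathematical object that the cells represent. Verification conditions are entailments between formulae built from these predicates, and they concern both tasks.

Iosif, Rogalewicz and Simacek [10] showed that reasoning about layouts can be automated. Entailment is decidable in their fragment $\mathrm{SLRD}_{btw}$, which is defined by three conditions called progress, connectivity and establishment. Its predicates have pointer parameters only. This paper adds *value parameters*, as in Figure 1.

$$
\begin{array}{rcl}
back(x,n,h;\alpha)&::=&x\mapsto_i(n,nil)\wedge x=h\wedge\alpha=(ab)^i\\
&\mid&\exists p,\alpha'.\ x\mapsto_i(n,p)*back(p,x,h;\alpha')\wedge\alpha=\alpha'\alpha'(ab)^i\\[1mm]
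fwd(x,p,l;\alpha,\pi)&::=&x\mapsto_i(nil,p)\wedge x=l\wedge\alpha=(ab)^i\wedge\pi=abab\\
&\mid&\exists n,\alpha',\pi'.\ x\mapsto_i(n,p)*fwd(n,x,l;\alpha',\pi')\wedge\alpha=\alpha'(\pi')^i\wedge\pi=\pi'\pi'
\end{array}
$$

**Fig. 1.** A doubly-linked list of bits $i\in\{0,1\}$ spelling a number $N$ represents the word $(ab)^N$. The predicates follow the two binary exponentiation algorithms. The entailment $back(tl,nil,hd;\alpha)\models\exists\pi.\,fwd(hd,nil,tl;\alpha,\pi)$ is valid.

The difficulty is that two formulae may build the same heap along different spanning trees, called *backbones* in [10]. For layouts this is harmless, because finite information about the consequent can be propagated along the backbone of the antecedent. For values it is not. When rules copy or multiply their parameters, a part of the heap acts on the consequent's values as a polynomial map of unbounded degree. Propagating such maps requires substitution, and zeroness of register automata with substitution is undecidable [2].

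We prove that entailment is nevertheless decidable when the consequent is *functional*, meaning that it gives each state at most one value, and at least one of the two formulae is stratified or scalar (Theorem 1). Stratified definitions include all those that compute sequences, terms, multisets and sizes by concatenation, constructors, union and addition, with arbitrary copying.

The proof has three ingredients. First, we replace the internal values of one formula by its outputs in finitely many *test contexts*. These outputs satisfy recurrences that characterize the formula's output, and it makes sense to ask whether the other formula satisfies them too. Second, the three conditions of [10] imply that each backbone crosses every subtree of the other a bounded number of times. This allows the recurrences to be evaluated along the other backbone. Third, we prove a basis theorem for polynomials with polynomial exponents, which makes the resulting identities decidable. We also show that functionality cannot be relaxed to two values, and that connectivity of the antecedent cannot be dropped (Theorem 3).

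**Related Work.** Without values, entailment under the three conditions is 2EXPTIME-complete [4,12], and some of the conditions can be relaxed [5]. Adding *tests* from very weak theories makes it undecidable [6]. Decidable fragments with data restrict the form of the predicates, for instance to linear compositional ones [11]. Abstraction functions over algebraic data types, without heaps, are treated in [17].

Two results on transducers are the closest predecessors. Engelfriet and Maneth [7] decide equivalence of MSO-definable transductions with word or tree outputs. Their theorem accommodates different backbones and would suffice for copyless word updates over a finite alphabet, but it excludes unbounded copying. Seidl, Maneth and Kemper [16] decide equivalence of top-down tree-to-string transducers. These copy freely, but both transducers recurse on the same tree. Theorem 2 below allows both features at once. To the best of our knowledge, this is new already for a list read in its two directions (Corollary 1).

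We use several known ideas. The encoding of words by polynomials and the search for inductive polynomial invariants come from [1,16]; a restricted extension to substitution is in [15]. Test contexts go back to the Myhill–Nerode theorem. Our use of them is inspired by the third homomorphism theorem [9], and by Clemente's use of left and right derivatives of polynomial automata [3]. The undecidability proof borrows from [2] the use of a falling factorial as a zero test.

## 2 Preliminaries

**Stores, Heaps and States.** Fix a finite set $PVar$ of program variables containing $nil$, and an infinite set $Loc$ of locations containing $null$. A *state* consists of a store $PVar\to Loc$ that maps $nil$ to $null$, and a heap. A heap is a finite partial function from $Loc\setminus\{null\}$ to $\mathbb Z\times Loc^+$. The locations in its domain are *cells*, and each holds a *datum* and a tuple of *pointers*. We write $x\mapsto_i(\ldots)$ for a cell with a *tag* $i$ from a finite set. Tags are coded by the number of additional $nil$ pointers.

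**Trees.** Trees are finite, ordered and labeled over a ranked alphabet. The alphabet is split into *root letters*, which label exactly the roots of complete trees, and *inner letters*. An edge leads from its *source*, the parent, to its *target*, the child. It *crosses* a set of nodes if exactly one of its ends is in the set. A *data tree* also has an integer at each node. A *context* $C$ is a data tree with one hole, and $C[s]$ is the result of filling the hole with $s$.

Sets of trees definable in Monadic Second Order Logic (MSO) are effectively regular [18]. In particular, a regular set remains regular when finite MSO-definable information is added to the label of each node.

### 2.1 Exponential Polynomials and Folds

We use two sorts of variables. *Measures* $\mathbf n$ range over $\mathbb Z$, and *contents* $\mathbf c$ range over $\mathbb Z[t,t^{-1}]$, where $t$ is an indeterminate. An *exponential polynomial* is a finite sum

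$$\sum_j t^{P_j(\mathbf n)}\,Q_j(\mathbf n,\mathbf c)$$

where the $P_j$ and $Q_j$ are integer polynomials. The $P_j$ are its *exponents*. Exponential polynomials are closed under sum and product. They are also closed under substituting polynomials in measures for measures, and exponential polynomials for contents.

**Definition 1.** A *fold* fixes a tuple $(\mathbf n,\mathbf c)$, called a *value*, and assigns an *update* to each inner letter and an *output* to each root letter. An update gives the value of a node from its datum $d$ and the values of its children:

- each measure is an integer polynomial in $d$ and the measures of the children;
- each content is an exponential polynomial in $d$ and the values of the children, where $d$ counts as a measure.

An output is one exponential polynomial in $d$ and the values of the children.

A fold $f$ thus maps each data tree $T$ to an element $f(T)$ of $\mathbb Z[t,t^{-1}]$, by bottom-up evaluation.

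### 2.2 Syntax and Semantics of Separation Logic with Values

A *system of recursive definitions* is a finite set of rules

$$
\begin{aligned}
P(\mathbf x;\boldsymbol\alpha)::=\exists\mathbf z,d,\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_m.\ &x_1\mapsto(d;y_1,\ldots,y_r)*P_1(\mathbf y_1;\boldsymbol\alpha_1)*\cdots*P_m(\mathbf y_m;\boldsymbol\alpha_m)\\
&\wedge\ \Pi\ \wedge\ \boldsymbol\alpha=U(d,\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_m).
\end{aligned}
$$

The pointer variables are taken from $\mathbf x$, $\mathbf z$ and $nil$. The formula $\Pi$ is a conjunction of equalities and disequalities between them, and $U$ is an update. We omit $d$ when it is unused. By padding, all predicates of a system have the same tuple of value parameters. Unless stated otherwise, systems satisfy the conditions of [10], in the following form.

1. *Progress.* Each rule allocates exactly its first parameter, as displayed.
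2. *Connectivity.* The first argument of each call is one of $y_1,\ldots,y_r$.
3. *Establishment.* In each complete unfolding of a predicate, every existential pointer variable is linked to an allocated variable, a parameter of the unfolded predicate, or $nil$. Two variables are *linked* if they are joined by a chain of equalities that come from the formulae $\Pi$ and from parameter passing.

**Top Level Formulae.** A *formula* $\varphi(\boldsymbol\beta)$ is a finite disjunction of *top rules*

$$\exists\mathbf z,\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_m.\ P_1(\mathbf y_1;\boldsymbol\alpha_1)*\cdots*P_m(\mathbf y_m;\boldsymbol\alpha_m)\wedge\Pi\wedge\boldsymbol\beta=O(\boldsymbol\alpha_1,\ldots,\boldsymbol\alpha_m).$$

Here the pointer variables are in $PVar\cup\mathbf z$, and $O$ is a tuple of outputs. A points-to atom at top level is written as a call to a non-recursive predicate. Each formula comes with its own system.

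The semantics is the usual least fixed point one. Explicitly, an *unfolding* of $\varphi$ on a state is a tree whose root is labeled by a top rule. Its other nodes are the cells of the state, each labeled by a rule, and the children of a node correspond to the calls of its rule. It must be possible to give locations to the pointer variables at all nodes so that:

- program variables agree with the store;
- parameter passing and the formulae $\Pi$ are respected;
- the points-to atom at each non-root node describes that cell.

Reading rules as inner letters and top rules as root letters, $\varphi$ defines one fold for each coordinate of $\boldsymbol\beta$. A state satisfies $\varphi(\boldsymbol\beta)$ if it has an unfolding with outputs $\boldsymbol\beta$.

We write $\varphi\models\psi$ if every state and tuple that satisfy $\varphi$ also satisfy $\psi$. A formula is *functional* if each state satisfies it with at most one tuple. A functional formula may have many unfoldings on the same state.

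## 3 Decidability of Entailment with Values

### 3.1 Stratified and Scalar Definitions

**Definition 2.** A fold is *additive* if its measure updates, and the exponents in its updates and outputs, have degree at most one. An additive fold is

- *stratified* if each content update has degree at most one in the contents of each single child;
- *scalar* if its value has no measure and one content.

A formula is stratified, or scalar, if its folds are.

*Example.* Represent an integer sequence $d_0\ldots d_{n-1}$ by the measure $n$ and the content $\sum_i d_it^i$. This representation is injective, and concatenation becomes

$$(n,c)\cdot(n',c')=(n+n',\ c+t^nc').$$

Any concatenation of parameters, constants and data is therefore a stratified update, however often a parameter is repeated. Reversal is obtained by keeping each sequence together with its mirror image. Terms are sequences in prefix notation, with separate contents for symbols and data. A finite multiset $M$ of integers is the content $\sum_{d\in M}t^d$, so union is addition. Sizes and sums are measures.

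The update $c=n'c'$, which produces factorials, is also stratified. The update $c=c_1^2c_2+d$ is scalar. ∎

**Theorem 1.** *Let $\varphi$ and $\psi$ be formulae over progressing, connected and established systems.*

1. *If $\psi$ is stratified or scalar, it is decidable whether $\psi$ is functional.*
2. *If $\psi$ is functional, and at least one of $\varphi,\psi$ is stratified or scalar, it is decidable whether $\varphi\models\psi$.*

### 3.2 Pairs of Backbones

**Definition 3.** A *bi-tree* is a finite set carrying two trees $T_1$ and $T_2$ with the same root. It is *$b$-bounded* if the node set of each subtree of either tree is crossed by at most $b$ edges of the other tree.

MSO formulae over bi-trees may use the labels and child relations of both trees. Let $\mathcal C(\varphi,\psi)$ be the class of bi-trees in which $T_1$ and $T_2$ are unfoldings of $\varphi$ and $\psi$ on a common state. Since data are never tested, such a bi-tree occurs with every assignment of data to its cells. The proofs of all lemmas are in Appendix A.

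**Lemma 1.** *One can compute an MSO definition of $\mathcal C(\varphi,\psi)$, and a number $b$ such that all its members are $b$-bounded.*

The next lemma is the theorem of [10], in our notation.

**Lemma 2.** *It is decidable whether every state that has an unfolding of $\varphi$ also has one of $\psi$.*

The main technical result does not mention heaps. For a bi-tree $B$ with data, $f(B)$ denotes the output of $f$ on $T_1$, and $g(B)$ the output of $g$ on $T_2$.

**Theorem 2.** *Given an MSO-definable class $\mathcal C$ of $b$-bounded bi-trees, the number $b$, and folds $f,g$ of which at least one is stratified or scalar, it is decidable whether $f(B)=g(B)$ for all $B\in\mathcal C$ and all data.*

*Proof of Theorem 1.* The formula $\psi$ is functional iff, for each output coordinate, its two folds agree on $\mathcal C(\psi,\psi)$. If it is functional, then $\varphi\models\psi$ iff the property of Lemma 2 holds and the corresponding folds of $\varphi$ and $\psi$ agree on $\mathcal C(\varphi,\psi)$. Lemma 1 and Theorem 2 decide these agreements. ∎

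The case $T_1=T_2$ of Theorem 2 contains the equivalence theorem of [16]. Two paths in opposite directions give a statement about the transducers of [8].

**Corollary 1.** *Given total deterministic copyful streaming string transducers $F$ and $G$, it is decidable whether $F(w)=G(\widetilde w)$ for all words $w$, where $\widetilde w$ is the mirror image of $w$.*

*Proof.* Take a root and the positions of $w$, ordered in opposite directions by $T_1$ and $T_2$, and label them with the two runs. These bi-trees are 2-bounded and MSO-definable. The lengths and contents of both outputs are computed by stratified folds. ∎

## 4 From Two Backbones to One

This section proves Theorem 2. By symmetry, we assume that $g$ is stratified or scalar.

### 4.1 Zeroness along One Backbone

We first consider a single fold, whose exponents may be arbitrary polynomials. Such exponents arise in Section 4.4 even when both $f$ and $g$ only concatenate words.

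We extend the ranges of the variables. Let $\Bbbk$ be the field of algebraic numbers. Let $\Bbbk[t^{\Bbbk}]$ be the group algebra of $(\Bbbk,+)$, in which the elements $t^a$ form a basis over $\Bbbk$. It is an integral domain. Let $K$ be its fraction field, and $\Omega$ an algebraic closure of $K$.

In this subsection and its proofs, the polynomials $P_j,Q_j$ of an exponential polynomial may have coefficients in $\Bbbk$. A *point* has measures in $\Bbbk$ and contents in $\Omega$. We write $Z(E)$ for the set of points at which all members of $E$ vanish.

**Lemma 3.** *Every set $E$ of exponential polynomials in a fixed finite tuple of variables has a finite subset $E_0$ with $Z(E_0)=Z(E)$.*

**Lemma 4.** *Given a finite set $E$ and an exponential polynomial $\Phi$, it is decidable whether $\Phi$ vanishes on $Z(E)$.*

These two facts allow the invariant method of [16] to be applied.

**Lemma 5.** *Given a fold and a regular set of trees, it is decidable whether the output is zero on all trees of the set, with all data.*

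### 4.2 Codes and Contexts

We record one tree of a bi-tree in the labels of the other. This is a variant of the routing technique of [10].

For a non-root node $v$, let $S_v$ be its subtree in $T_2$. Number the $T_1$-edges crossing $S_v$ by $1,\ldots,k$, where $k\le b$. Deleting them cuts $T_1$ into $k+1$ *pieces*, each lying inside or outside $S_v$. Name each piece by the number of the edge that enters its top node, and name the piece of the root by $0$. The *skeleton* of $v$ states, for each crossing edge, whether its target is in $S_v$, and the name of the piece that contains its source.

The *route* of a $T_1$-edge is the path between its ends in $T_2$. A *2-code* of the bi-tree is the tree $T_2$ with each node $v$ labeled by:

- its letters in $T_1$ and in $T_2$;
- its skeleton, if $v$ is not the root;
- for each route through $v$, where it comes from and where it goes.

Each end of an entry in the last item is a neighbor of $v$, with the number that the route has on that $T_2$-edge, or else one of the marks "starts here, as the $i$-th $T_1$-edge of $v$" and "ends here".

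There are finitely many labels. Agreement between neighboring labels is a local condition. The tree $T_1$ is recovered in MSO by following routes, and skeletons are then MSO-definable. Hence the 2-codes of the members of $\mathcal C$ form an effectively regular set. The *1-codes* are defined symmetrically.

Fix a deterministic bottom-up automaton for the 2-codes. We may assume that its state on a subtree determines the top label of that subtree, and that every state and transition is used in some accepting run. We call its states *types*. Final types then occur only at the root.

Let $L_\tau$ be the set of data trees of type $\tau$. Let $\mathit{Ctx}_\tau$ be the set of contexts that are accepted when the hole has type $\tau$. For $C\in\mathit{Ctx}_\tau$ and $s\in L_\tau$, the tree $C[s]$ codes a member of $\mathcal C$ with data, so both $f(C[s])$ and $g(C[s])$ are defined.

When $\tau$ is not final, a route between two nodes of $s$ stays in $s$, and likewise for $C$. This gives the following facts about $C[s]$.

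- **(E1)** The $T_1$-edges within $s$ depend on $s$ alone. So does the end in $s$ of each numbered crossing edge, including its child index if that end is the source.
- **(E2)** The same holds for $C$.
- **(E3)** The skeleton at the top of $s$ depends on $\tau$ alone.

### 4.3 Recurrence Schemes

Let $(\mathbf n,\mathbf c)$ be the value tuple of $g$, and put

$$R=\mathbb Q(t)[n_1,\ldots,n_p,\ t^{\pm n_1},\ldots,t^{\pm n_p}].$$

We regard the $t^{n_i}$ as Laurent variables, so $R$ is Noetherian. Since $g$ is additive, every nonempty context $C$ defines a polynomial $G_C\in R[\mathbf c]$. It gives $g(C[s])$ in terms of the value of $s$.

**Lemma 6.** *For any set of contexts, the $R$-algebra generated by their polynomials $G_C$ is generated by finitely many of them.*

This lemma and additivity are the only properties of $g$ that we use. For a subtree $s$ of non-final type, let $\mathbf n(s)$ be the tuple of measures that $g$ computes at its top.

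**Definition 4.** A *scheme* consists of:

- for each type $\tau$, a finite list of *test contexts* $C_{\tau,1},\ldots,C_{\tau,k_\tau}\in\mathit{Ctx}_\tau$, which for final $\tau$ is just the empty context;
- for each transition $\sigma(\tau_1,\ldots,\tau_m)\to\tau$, a $k_\tau$-tuple $H$ of exponential polynomials with coefficients in $\mathbb Q(t)$.

For $u\in\{f,g\}$ and $s\in L_\tau$, let $u_\tau(s)=(u(C_{\tau,j}[s]))_{j\le k_\tau}$. We say that $u$ *obeys* the scheme if, for each transition, each datum $d$ and all $s_i\in L_{\tau_i}$,

$$u_\tau\big(\sigma_d(s_1,\ldots,s_m)\big)=H\big(d,\mathbf n(s_1),\ldots,\mathbf n(s_m);\ u_{\tau_1}(s_1),\ldots,u_{\tau_m}(s_m)\big).\tag{1}$$

The arguments of $H$ before the semicolon are measures, and the others are contents. Equation (1) does not mention the internal contents of $g$. This matters because they need not be computable along $T_1$.

**Lemma 7.** *The fold $g$ obeys some scheme.*

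### 4.4 Checking a Scheme along the Other Backbone

For $u=f$, equation (1) relates the outputs of $f$ on several different bi-trees. We evaluate all of them during one pass over the tree $T_1$ of the bi-tree on the left-hand side. By (E3), replacing a context preserves the order in which the pieces of $T_1$ depend on one another, and this is what makes a single pass possible.

**Lemma 8.** *Given a scheme, it is decidable whether $g$ obeys it, and whether $f$ obeys it.*

*Proof of Theorem 2.* Enumerate schemes until one is found that $g$ obeys. The search is effective by Lemma 8 and terminates by Lemma 7. Then decide whether $f$ obeys this scheme.

If $f=g$ on $\mathcal C$, it does. Conversely, if it does, induction on $s$ using (1) gives $f_\tau(s)=g_\tau(s)$ for every $\tau$ and $s\in L_\tau$. For final types the test context is empty, so $f=g$ on $\mathcal C$. ∎

## 5 Two Undecidable Extensions

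**Theorem 3.** *Entailment between stratified formulae is undecidable in each of the following cases:*

1. *all systems are progressing, connected and established, and the consequent is a disjunction of two functional formulae;*
2. *the consequent is functional, and all three conditions hold except for connectivity of the antecedent.*

*In both cases the antecedent has the constant value $0$, and its models are lists.*

The reductions multiply a content by a measure, so they do not apply to definitions that only concatenate. The second case shows that bounded tree width and MSO-definability of the consequent's layout, which suffice in [10], do not suffice here.

## 6 Conclusions and Future Work

Entailment in $\mathrm{SLRD}_{btw}$ remains decidable with bottom-up value parameters that are copied or multiplied, provided that the consequent is functional and one side is stratified or scalar. No relation between the two backbones has to be supplied.

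We have not settled the case in which *both* sides use arbitrary polynomial updates. The procedure is still sound there, but Lemma 6 can fail, and we have no proof of termination. We give no complexity bound. Tests on values, and operations such as maximum or set union, are outside the fragment.

## Appendix A Missing Proofs

**Proof of Lemma 1.** Call *global* the program variables and the existential pointer variables of the two top rules. An *occurrence* is a pointer variable at a node of $T_1$ or $T_2$. Being linked is a reachability property over finitely many copies of the node set, so it is MSO-definable. By establishment, every occurrence is linked to a global variable or to the variable allocated at some node.

*Definability.* MSO can state that children match the calls of the rules. Up to renaming of locations, a valuation of the global variables is a partition of them, together with a choice of distinct cells for some of the blocks, excluding the block of $nil$. The remaining blocks denote distinct unallocated locations. This choice is expressed by a finite disjunction and first-order quantifiers.

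Each occurrence now receives at least one location through its links. We require that it receive only one, that all disequalities hold, and that the two rules at each cell give it the same tuple of pointers. These are MSO conditions. They hold for some choice exactly when both trees are unfoldings on a common state.

*Boundedness.* Let $S$ be the $T_2$-subtree of a non-root node $v$. Consider a pointer from a cell $w$ to a cell $w'$, with exactly one of them in $S$. It is denoted by an occurrence at the node $w$ of $T_2$.

If this occurrence is linked to a global variable, then $w'$ is the location of that variable. Otherwise it is linked to the variable allocated at $w'$. The chain of equalities then passes the edge above $v$, so $w'$ is the location of a parameter at $v$. In either case $w'$ belongs to a set whose size is bounded by the number of global variables plus the maximal arity.

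By connectivity, every $T_1$-edge that does not leave the root is a pointer. Distinct $T_1$-edges have distinct targets, and boundedly many leave the root. This bounds the number of $T_1$-edges crossing $S$. The other direction is symmetric. ∎

**Proof of Lemma 2.** As in the preceding proof, $T_1$ and a consistent valuation of its global variables define the store and the pointers in MSO. A candidate $T_2$ is determined by a top rule, the locations of its global variables, and a rule for each cell. Indeed, by connectivity, the children of a cell are the targets of the pointers that its rule designates.

So MSO over $T_1$ can state that every consistent valuation admits a tree $T_2$ that is an unfolding of $\psi$ on the same state. Validity of this sentence over trees is decidable. ∎

**Proof of Lemma 3.** Suppose not. Then there are $\Phi_1,\Phi_2,\ldots\in E$ and points $p_i=(\mathbf n_i,\mathbf c_i)$ such that $\Phi_j(p_i)=0$ for $j<i$, and $\Phi_i(p_i)\neq0$. Fix a non-principal ultrafilter on the indices, to which "almost all" refers.

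The polynomials of $\Bbbk[\mathbf n]$ that vanish at almost all $\mathbf n_i$ form a prime ideal $\mathfrak q$. Since $\mathfrak q$ is finitely generated, almost all $\mathbf n_i$ are zeros of $\mathfrak q$, and we discard the other indices.

Put $D=\Bbbk[\mathbf n]/\mathfrak q$. Let $A=D[t^D]$ be the group ring over $D$ of the torsion-free abelian group $(D,+)$. It is an integral domain. Each $p_i$ defines an evaluation homomorphism $A[\mathbf c]\to\Omega$, and each exponential polynomial has an image in $A[\mathbf c]$ with the same values at the $p_i$.

Let $\mathfrak p$ be the prime ideal of the elements of $A[\mathbf c]$ that vanish at almost all $p_i$. We have $\mathfrak p\cap A=0$. Indeed, take a nonempty sum $\sum_j a_jt^{\lambda_j}$ with nonzero $a_j\in D$ and distinct $\lambda_j\in D$. For almost all $i$, the $a_j(\mathbf n_i)$ are nonzero and the $\lambda_j(\mathbf n_i)$ are distinct, so the sum does not vanish.

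We claim that $\mathfrak p$ is finitely generated. Let $F$ be the fraction field of $A$, and choose $G_1,\ldots,G_r\in\mathfrak p$ that generate $\mathfrak pF[\mathbf c]$. Let $\Lambda\subseteq D$ be the subgroup generated by their exponents. Then $A_0=D[t^\Lambda]$ is a Laurent polynomial ring over $D$ in finitely many variables, hence Noetherian. Let $F_0$ be its fraction field.

Write any $\Psi\in\mathfrak p$ as $\sum_l t^{\lambda_l}\Psi_l$, with $\Psi_l\in A_0[\mathbf c]$ and the $\lambda_l$ in distinct cosets of $\Lambda$. The $t^{\lambda_l}$ are linearly independent over $A_0$, hence over $F_0$. So there is an $F_0$-linear map $\pi_l:F\to F_0$ that sends $t^{\lambda_l}$ to $1$ and the other $t^{\lambda_{l'}}$ to $0$. Applying it coefficientwise to a representation $\Psi=\sum_jH_jG_j$ over $F$ gives

$$\Psi_l=\sum_j\pi_l(H_j)\,G_j .$$

Clearing denominators, $a\Psi_l\in\mathfrak p$ for some nonzero $a\in A_0$. As $a\notin\mathfrak p$, we obtain $\Psi_l\in\mathfrak p$. Thus $\mathfrak p$ is generated by $\mathfrak p\cap A_0[\mathbf c]$, which is an ideal of a Noetherian ring. The claim follows.

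Consequently almost all $p_i$ are zeros of the whole of $\mathfrak p$. But every $\Phi_j$ lies in $\mathfrak p$, which contradicts $\Phi_i(p_i)\ne0$. ∎

**Proof of Lemma 4.** We decide whether some point of $Z(E)$ satisfies $\Phi\ne0$. Replace each power $t^{P(\mathbf n)}$ by a fresh variable. Eliminate the existential quantifiers on $\mathbf c$ in the theory of algebraically closed fields, and substitute the powers back. The result is a Boolean combination of equations

$$\sum_j a_j(\mathbf n)\,t^{P_j(\mathbf n)}=0,\qquad a_j,P_j\in\Bbbk[\mathbf n].$$

Distinct powers of $t$ are linearly independent over $\Bbbk$. Such an equation therefore holds iff, for each $j$, the coefficients $a_l(\mathbf n)$ with $P_l(\mathbf n)=P_j(\mathbf n)$ sum to zero. This is a Boolean combination of polynomial equations over $\Bbbk$, and satisfiability of such combinations is decidable. ∎

**Proof of Lemma 5.** Take the product of the fold with a tree automaton for the set. Replace each datum by an additional child, with a new state and one measure, generated from $0$ by the updates $+1$ and $-1$. Treat outputs as updates into a new state $q_f$ with one content. We obtain finitely many states $q$ and updates between them. Let $\mathit{Val}_q$ be the set of values reachable in $q$. We must decide whether $\mathit{Val}_{q_f}\subseteq\{0\}$.

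A negative answer is found by enumerating trees. For a positive answer, enumerate families of finite sets $E_q$ of exponential polynomials, and test two conditions:

- each update maps the product of the sets $Z(E_{q_i})$ of its argument states into the set $Z(E_q)$ of its result state;
- $Z(E_{q_f})\subseteq\{0\}$.

Both are decidable by Lemma 4, and together they imply a positive answer. It remains to show that such a family exists when the answer is positive.

Let $J_q$ be the set of all exponential polynomials that vanish on $\mathit{Val}_q$. By Lemma 3, $Z(J_q)=Z(E_q)$ for a finite $E_q$. The second condition is then clear. For the first, take $\Psi\in J_q$ and an update $U$ from $q_1,\ldots,q_m$ to $q$. The composite $\Psi\circ U$ vanishes on $\prod_i\mathit{Val}_{q_i}$. We enlarge the factors to $Z(J_{q_i})$ one at a time.

Fix all arguments except the $i$-th at arbitrary points. Then $\Psi\circ U$ becomes a sum of terms $t^{P}Q$, with $P$ over $\Bbbk$ and $Q$ over $\Omega$. Its finitely many coefficients are $\Bbbk[t^\Bbbk]$-combinations of elements $\omega_l\in\Omega$ that are linearly independent over $K$. So it equals $\sum_l\omega_l\Psi_l$ for exponential polynomials $\Psi_l$.

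On $\mathit{Val}_{q_i}$, each $\Psi_l$ takes its values in $K$. If the sum vanishes there, then every $\Psi_l$ does. Hence every $\Psi_l$ lies in $J_{q_i}$, and the sum vanishes on $Z(J_{q_i})$. ∎

**Proof of Lemma 6.** Let $g$ be stratified. On the path from the hole to the root, each measure is an integer affine function of $\mathbf n$. Each content is an affine function of $\mathbf c$ with coefficients in $R$. So the degree of $G_C$ in $\mathbf c$ is bounded by the degrees of the outputs, independently of $C$.

All $G_C$ therefore lie in one finitely generated $R$-module. As $R$ is Noetherian, the submodule generated by the given $G_C$ is generated by finitely many of them. These also generate the algebra.

Let $g$ be scalar, so that $R=\mathbb Q(t)$. If all the given $G_C$ are constant, there is nothing to prove. Otherwise let $G$ be a non-constant one. Then $R[c]$ is a finite module over the Noetherian ring $R[G]$, and so is every algebra between the two. Our algebra is thus finitely generated, and each of its generators involves finitely many $G_C$. ∎

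**Proof of Lemma 7.** For non-final $\tau$, let $\mathfrak A_\tau$ be the $R$-algebra generated by the $G_C$ with $C\in\mathit{Ctx}_\tau$. By Lemma 6, we can choose test contexts whose polynomials generate it.

Fix a transition $\sigma(\tau_1,\ldots,\tau_m)\to\tau$ and a test context $C$ of $\tau$. Define

$$\Gamma(d,s_1,\ldots,s_m)=g\big(C[\sigma_d(s_1,\ldots,s_m)]\big).$$

We work with vector spaces of functions, over the field $\mathbb Q(t)$. Let $W_0=A_0$ consist of the functions of $d\in\mathbb Z$ given by $\mathbb Q(t)[d,t^{\pm d}]$. For $i\geq1$, let $W_i$ consist of the functions on $L_{\tau_i}$ obtained by evaluating a member of $R[\mathbf c]$ at the value of $s_i$. Let $A_i\subseteq W_i$ consist of those obtained from members of $\mathfrak A_{\tau_i}$.

By additivity, every power of $t$ in $\Gamma$ splits into a product of powers that each depend on one argument. Hence $\Gamma\in W_0\otimes\cdots\otimes W_m$. If all arguments except $s_i$ are fixed, $\Gamma$ becomes $s_i\mapsto g(C'[s_i])$ for a context $C'\in\mathit{Ctx}_{\tau_i}$. This function lies in $A_i$.

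Choose a basis of each $W_i$ that extends a basis of $A_i$. Products of basis functions, in separate arguments, are linearly independent. Expand $\Gamma$ in these products, and consider a basis function of $W_i$ outside $A_i$. Its coefficient is a function of the other arguments, and it vanishes identically by the previous paragraph. So no product containing this basis function occurs, and

$$\Gamma\in A_0\otimes\cdots\otimes A_m.$$

For $i\geq1$, every member of $A_i$ is an exponential polynomial over $\mathbb Q(t)$ in $\mathbf n(s_i)$ and $g_{\tau_i}(s_i)$. This gives the required coordinate of $H$. ∎

**Proof of Lemma 8.** Fix one coordinate of (1), with transition $\sigma(\tau_1,\ldots,\tau_m)\to\tau$ and test context $C$. Clear its denominators.

For $u=g$, the difference of the two sides is an exponential polynomial in $d$ and the values of the $s_i$. Lemma 5 applies to the regular set of trees $\sigma(s_1,\ldots,s_m)$ with $s_i$ of type $\tau_i$.

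For $u=f$, consider the bi-trees $B$ coded by $C[\sigma_d(s_1,\ldots,s_m)]$ with $s_i\in L_{\tau_i}$. Keep the labels of this 2-code on the nodes. Mark individually the nodes of $C$, the node $v$ labeled $\sigma$, and its $T_2$-children $v_1,\ldots,v_m$. Without data, these marked bi-trees form an MSO-definable, $b$-bounded class. Their 1-codes therefore form a regular set.

We construct a fold on these 1-codes whose output is the difference of the two sides, and then apply Lemma 5. At the nodes of $C$, the fold uses the fixed data of $C$. We call its measures and contents *registers*, and we add finite MSO-definable information to the labels as needed.

It suffices to compute each quantity in (1) in its own group of registers. The left-hand side is computed by $f$ itself, and $d$ is copied upward from $v$. Two kinds of quantities remain. Fix $i$, let $S$ be the node set of $s_i$, and let $V_w$ denote the $T_1$-subtree of a node $w$ in $B$.

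*(a) The measures $\mathbf n(s_i)$.* A *fragment* of $w$ is a connected component of $T_2$ restricted to $S\cap V_w$. Its *exits* are the $T_2$-edges from its nodes to children outside it. Exits cross $V_w$, so they are numbered in the 1-code. The edge entering the top of a fragment also crosses $V_w$, unless that top is $v_i$. Thus $w$ has at most $b+1$ fragments, which we name by the numbers of their entering edges, using $0$ when the top is $v_i$.

The measure updates of $g$ are affine. So the measures at the top of a fragment are an integer affine function of the measures at the targets of its exits. The node $w$ stores the coefficients of these functions in measure registers.

Each fragment of $w$ is assembled from fragments of its $T_1$-children, and possibly $\{w\}$, attached to one another at exits. There are finitely many patterns of attachment and renumbering, and the pattern at $w$ is MSO-definable. The new functions are compositions of the stored ones and, if $w\in S$, of the measure update of $g$ at $w$. Their coefficients are therefore integer polynomials in the stored coefficients and the datum of $w$.

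At the root, the only fragment is $S$. It has no exits, and its constant term is $\mathbf n(s_i)$.

*(b) The output $f(C'[s_i])$, for a test context $C'$ of $\tau_i$.* Let $B'$ be the bi-tree coded by $C'[s_i]$. By (E1) and (E3), $B$ and $B'$ have the same $T_1$-edges within $S$, the same ends in $S$ of the numbered edges crossing $S$, and the same skeleton at $v_i$.

For $w\in S$, let $a(w)$ be the value that $f$ computes at $w$ *in $B'$*. For a crossing number $e$, let $a_e$ be the value that $f$ computes *in $B'$* at the target of the edge $e$. While running on $B$, we maintain the following invariant:

> The node $w$ stores $a(w)$ if $w\in S$. It stores $a_e$ for every $e$ whose target in $B$ lies in $V_w$.

Each value $a_e$ stored at a child of $w$ is copied to $w$. New values are needed in two cases.

- *The node $w$ is in $S$.* It has the same letter and datum in $B$ and $B'$. Its $j$-th $T_1$-edge either stays in $S$, with the same target in both bi-trees, or crosses $S$, with the same number $e$ in both. Either way, the value of its $j$-th child in $B'$ is stored at its $j$-th child in $B$. The update of $f$ then gives $a(w)$. If $w$ is the target of a crossing edge $e$, we also set $a_e=a(w)$.

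- *The node $w$ is outside $S$ and is the top of the piece named $e$ in $B$.* By (E3), the piece named $e$ in $B'$ is also outside $S$, and the same crossing numbers $e'$ leave it. By (E2), that piece is a fixed part of $C'$, with fixed letters and data. So $a_e$ is a fixed composition of updates of $f$, applied to the values $a_{e'}$. In $B$, the targets of the edges $e'$ are proper $T_1$-descendants of $w$, so these values are stored at the children of $w$. For $e=0$, the same composition ends with the output of $f$ and yields $f(B')$.

A composition of updates is an update, so this construction is a fold. At the root, we substitute the computed quantities into the difference of the two sides of (1). Only $d$ and the $\mathbf n(s_i)$ occur in the exponents of $H$, and these have been computed as measures. The result is therefore an exponential polynomial, as required. ∎

**Proof of Theorem 3.** We reduce the halting problem for two-counter machines started with zero counters [13]. Each transition increments a counter, decrements one, or asserts that one is zero. A *control path* is a nonempty sequence $\delta_1\ldots\delta_k$ of consecutive transitions from the initial to the halting state. It need not respect the counters. We consider lists whose tags, from head to tail, are

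$$\#^m\,\delta_k\ldots\delta_1 .$$

The formula $\psi_1$ unfolds from the head, so it evaluates the cells from the tail. It has measures $n_1,n_2,e$, initially $0$, and outputs a content $c$, initially $1$. Its updates are simultaneous assignments:

| Tag | Update |
|---|---|
| increment $i$ | $n_i:=n_i+1$ |
| decrement $i$ | $c:=n_ic,\quad n_i:=n_i-1$ |
| zero test $i$ | $e:=e+n_i,\quad n_i:=0$ |
| $\#$ | $c:=(e-1)c,\quad e:=e-1$ |

This formula is stratified. It has at most one unfolding on each state, so it is functional.

If some decrement is applied to a zero counter, the output is $0$. Otherwise the counters stay non-negative. The value $e_0$ of $e$ after $\delta_k$ then satisfies $0\le e_0\le k$, because each increment contributes to it at most once. Moreover, $e_0=0$ iff all zero tests are correct. The output is a nonzero multiple of $(e_0-1)\cdots(e_0-m)$. Hence:

> **(∗)** For $m\ge k$, the output of $\psi_1$ is nonzero iff the control path is a halting computation.

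*Case 1.* Use doubly-linked lists. Let $\varphi$ describe all the above lists, for every control path and every $m\ge0$, with value $0$. The tags form a regular language, so $\varphi$ can be defined under the three conditions.

Let $\psi_2$ unfold from the tail, with a measure $n$, initially $0$, and a content $c$, initially $1$. On $\#$ it sets $n:=n+1$. On a transition it sets $c:=nc$ and $n:=n-1$. It is stratified and functional, and its output is $m(m-1)\cdots(m-k+1)$, which is zero iff $m<k$. By (∗), $\varphi\models\psi_1\vee\psi_2$ iff the machine does not halt.

*Case 2.* Use singly-linked lists and the following rules, all with value $0$:

$$
\begin{array}{rcll}
A_q(x,z,y)&::=&\exists x'.\ x\mapsto_\#(x')*B_q(z,x',y)\\
B_q(z,x,y)&::=&\exists z'.\ z\mapsto_\delta(y)*A_{q'}(x,z',z)&\text{for each transition }\delta\text{ from }q\text{ to }q'\\
B_q(z,x,y)&::=&z\mapsto_\delta(y)\wedge x=z&\text{for each }\delta\text{ from }q\text{ to the halting state.}
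\end{array}
$$

These rules are progressing and established. With $q_0$ the initial state, $\varphi=\exists z.\,A_{q_0}(hd,z,nil)$ describes exactly the above lists with $m=k$. By (∗), $\varphi\models\psi_1$ iff the machine does not halt. ∎
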